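# Tracking the Best Linear Predictor of Bounded Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shifting bound compares the loss of an on-line algorithm with the loss of a schedule of predictors that changes over time. Herbster and Warmuth (2001) charge a schedule its path length times the radius of a constraint set that must contain it. For linear regression with the square loss we remove the constraint set and charge only the *quadratic variation* $V$ of the schedule, which can stay bounded while the path length diverges. On $\ell$ trials with instances in the unit ball of $\Re^n$, the loss of our algorithm is at most $1+\epsilon$ times the loss of any schedule plus $O(KV/\epsilon^2)$, where
$$K=\ln(2\ell)\,\ln\Big(1+\frac{\min\{n,\ell\}}{\ln(2\ell)}\Big).$$
For fixed $\epsilon$ this multiplier is optimal up to a constant factor, for every $n$ and $\ell$. Since $K\le n$, it stays bounded as the number of trials grows, whereas earlier methods give a multiplier of order $\ln^2\ell$. The optimal algorithm is not efficient. A polynomial-time algorithm attains the same order when $n\ge\ln^2(2\ell)$.

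**Keywords:** on-line learning, shifting, dynamic regret, quadratic variation, effective dimension, lower bounds

## 1. Introduction

On-line regression is played in trials $t=1,\dots,\ell$. The algorithm $A$ sees an instance $x_t\in\Re^n$ with $\|x_t\|\le X$, predicts a number $\hat y_t$, and is then told the outcome $y_t\in\Re$. Norms are Euclidean unless stated otherwise. On the sequence $S$ of examples, the algorithm and a *schedule* of linear predictors $u=\langle u_1,\dots,u_\ell\rangle$ have the losses
$$L(A,S)=\sum_t(y_t-\hat y_t)^2,\qquad L(u,S)=\sum_t(y_t-u_t\cdot x_t)^2 .$$
A *shifting bound* is an inequality $L(A,S)\le c_1L(u,S)+c_2\,\mathrm{size}(u)$ that holds for every $S$.

The main theorem of Herbster and Warmuth (2001, Theorem 10) turns bounds against a fixed predictor into shifting bounds, by projecting onto a constraint set. Write $\mathrm{path}(u)=\sum_t\|u_{t+1}-u_t\|$. The Euclidean case (their Theorem 14) states that
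$$L(A,S)\le 2L(u,S)+2X^2\|u_\ell\|^2+4X^2\gamma\,\mathrm{path}(u)\tag{1}$$
for all schedules inside a ball whose radius $\gamma$ is given to the algorithm.

We measure a schedule by its quadratic variation in the sense of Wiener (1924). With $u_0=0$, this is
$$V(u)=\max_{0\le t_0<t_1<\dots<t_m\le\ell}\ \sum_{i=1}^m\|u_{t_i}-u_{t_{i-1}}\|^2 .$$
Inside the ball of radius $\gamma$ we have $V(u)\le\gamma^2+2\gamma\,\mathrm{path}(u)$, and the gap can be large. If the $u_t$ are successive samples of a curve on $[0,1]$ that is Hölder continuous with exponent $1/2$, then $V(u)$ is bounded, while $\mathrm{path}(u)$ can be of order $\sqrt\ell$.

Our main result (Theorem 7) is that, for all schedules and all outcomes,
$$L(A,S)\le(1+\epsilon)L(u,S)+\frac{C}{\epsilon^2}X^2K(n,\ell)V(u),\qquad K(n,\ell)=\ln(2\ell)\ln\Big(1+\frac{\min\{n,\ell\}}{\ln(2\ell)}\Big).\tag{2}$$
Here and below, $C$ and $c$ are positive absolute constants that may change from line to line. Theorem 8 shows that $K(n,\ell)$ cannot be improved, even when $L(u,S)=0$. The main regimes are as follows.

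| Dimension | Order of the optimal multiplier |
|---|---|
| $n\le\ln\ell$ | $n$ |
| $\ln^2\ell\le n\le\ell$ | $\ln\ell\,\ln n$ |
| $n\ge\ell$ | $\ln^2\ell$ |

In particular, if a schedule of finite quadratic variation has finite loss on an infinite sequence, then so does the algorithm.

Later work studies shifting bounds under the name *dynamic regret*. Path-length bounds for convex losses are due to Zinkevich (2003) and Zhang, Lu and Zhou (2018). Jacobsen and Cutkosky (2022, 2023, 2024) treat unbounded predictors, with first-order measures of shifting and terms logarithmic in $\ell$. For curved losses on bounded domains, the regret is of order $\ell^{1/3}\mathrm{path}(u)^{2/3}$ up to dimension and logarithmic factors (Baby and Wang, 2021; Zhang, Zhao and Sugiyama, 2025; Wang, Zhao and Zhou, 2026; Li et al., 2026). Moroshko, Vaits and Crammer (2015) use the sum of squared consecutive shifts, also at a cost polynomial in $\ell$. These bounds have $c_1=1$, so (2) does not subsume them, but they do not stay bounded when only $L(u,S)$ and $V(u)$ do.

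The closest work is that of Jacobsen and Orabona (2024), which builds on Zhang, Cutkosky and Paschalidis (2023). Their Haar embedding turns a schedule into a fixed predictor of squared norm $O(V(u)\ln\ell)$, and multiplies the squared norms of the instances by $O(\ln\ell)$. The static bound for gradient descent (Cesa-Bianchi, Long and Warmuth, 1996) then gives the multiplier $O(\ln^2\ell)$. To our knowledge this is the best multiplier available so far, even in fixed dimension. By our results it is optimal only when $n\ge\ell^{\Omega(1)}$.

Section 2 reduces shifting bounds to an inequality about conditional variances, and Section 3 proves that inequality. Section 4 gives the polynomial-time algorithm. The main theorem and the matching lower bound are in Section 5.

## 2. Shifting bounds from conditional variances

We make two normalizations. First, replacing $x_t$ by $x_t/X$ and $u_t$ by $Xu_t$, we take $X=1$.

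Second, if a bound $\hat\ell$ on the length is known, we may assume $n\le\hat\ell$. The algorithm writes the instances in the orthonormal basis that the Gram–Schmidt process builds from $x_1,x_2,\dots$. Projecting the schedule onto the span of all the instances preserves its loss and does not increase $V$.

In this section and the next, $(S,u)$ is a random pair of fixed length $\ell$ on a finite probability space. Let $\mathcal G_t$ be generated by $x_1,y_1,\dots,y_{t-1},x_t$, and let $\mathcal G_{\ell+1}$ contain all events. We write $E_t$ for expectation given $\mathcal G_t$, and set
$$\sigma_t^2=E_t(y_t-E_ty_t)^2,\qquad \mathcal V=E\,V(u).$$

The following lemma is a form of minimax duality (Abernethy et al., 2009; Foster, Rakhlin and Sridharan, 2018). The Appendix proves it without any boundedness assumption on the outcomes.

**Lemma 1** *Let $\hat\ell\in\{1,2,\dots,\infty\}$ and $c_1,c_2\ge0$. Suppose that every random pair of finite length $\ell\le\hat\ell$ satisfies $E\sum_t\sigma_t^2\le c_1E\,L(u,S)+c_2\mathcal V$. Then some deterministic algorithm satisfies $L(A,S)\le c_1L(u,S)+c_2V(u)$ for every $S$ of length at most $\hat\ell$ and every $u$.*

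Let $M_t$ be the covariance matrix of $u_t$ given $\mathcal G_t$. Put $\zeta_t=(y_t-E_ty_t)/\sigma_t$, with $\zeta_t=0$ if $\sigma_t=0$, and define
$$g_t=E_t[\zeta_tu_t],\qquad a_t=x_t\cdot g_t,\qquad v_t=x_t^\top M_tx_t .$$
The Cauchy–Schwarz inequality gives $g_tg_t^\top\preceq M_t$. Hence
$$a_t^2\le v_t\le\operatorname{tr}M_t\le E_t\|u_t\|^2\le E_tV(u).\tag{3}$$

Fix $\epsilon\in(0,1]$ and let $\vartheta=\epsilon/(1+\epsilon)$. A second moment is at least the variance, so
$$E_t(y_t-u_t\cdot x_t)^2\ge\sigma_t^2-2\sigma_ta_t+v_t\ge(1-\vartheta)\sigma_t^2-a_t^2/\vartheta+v_t .$$
Call trial $t$ *informative* if $a_t^2>\vartheta v_t$. Summing over trials gives
$$E\sum_t\sigma_t^2\le(1+\epsilon)\,E\,L(u,S)+\frac{1+\epsilon}{\vartheta}\,E\sum_{t\text{ informative}}a_t^2 .\tag{4}$$
It remains to bound the last sum by a multiple of $\mathcal V$.

### Definition and properties of the shrinkage map

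**Definition 2** *For $\lambda>0$, the shrinkage map of trial $t$ is $P_t(\lambda)=\lambda(M_t+\lambda I)^{-1}$. Suppressing the argument $\lambda$, we set*
$$B_t=I-P_t,\qquad r_t=P_t(u_t-E_tu_t),\qquad k_t=\operatorname{tr}B_t,$$
$$G_t=E_t\|r_t\|^2,\qquad D_t=\|P_tg_t\|^2 .$$

The map $P_t$ damps the directions whose variance exceeds $\lambda$, and the *effective dimension* $k_t$ (Zhang, 2005) is a smooth count of those directions. The variance that remains is $G_t$, and $D_t$ is the part of it that the outcome $y_t$ explains linearly. Diagonalizing $M_t$ gives the following facts, where $\|\cdot\|_F$ is the Frobenius norm.

- **(P1)** $G_t+\lambda\|B_t\|_F^2=\lambda k_t\le\operatorname{tr}M_t$. Also $0\le k_t<n$ and $dk_t/d\lambda=-G_t/\lambda^2$.
- **(P2)** $D_t\le G_t$. Both are nondecreasing in $\lambda$, while $D_t/\lambda^2$ and $G_t/\lambda^2$ are nonincreasing.
- **(P3)** $0\preceq P_t\preceq I$, $E_tr_t=0$, and $E_t[r_tr_t^\top]\preceq\frac\lambda4I$.

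Shrinkage solves a least squares problem, so it has a Pythagorean identity.

**Lemma 3** *Let the matrix $B$ and the vector $b$ be $\mathcal G_t$-measurable, and let $\tilde r=(I-B)u_t-b$. Then*
$$E_t\|\tilde r\|^2+\lambda\|B\|_F^2=\lambda k_t+E_t\|\tilde r-r_t\|^2+\lambda\|B-B_t\|_F^2 .$$

**Proof** Let $e=u_t-E_tu_t$. Then $\tilde r-r_t$ equals $-(B-B_t)e$ plus a $\mathcal G_t$-measurable vector. Since $E_tr_t=0$ and $E_t[r_te^\top]=P_tM_t=\lambda B_t$, we get
$$E_t[r_t\cdot(\tilde r-r_t)]=-\lambda\langle B_t,B-B_t\rangle_F .$$
Expand both squares on the left of the identity around $r_t$ and $B_t$. The cross terms cancel, and (P1) gives the result. ■

### An overview of the proof technique

Each outcome removes some variance from the predictor. A shift $\Delta$ restores variance through the term $\|\Delta\|^2$ and through a cross term with the current error. Herbster and Warmuth control the corresponding cross term by projection. We control it by shrinkage.

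Holding $\lambda$ essentially fixed gives a potential that pays for the trials at one scale of variance. There are about $\ln\ell$ relevant scales. If we hold the effective dimension fixed and let $\lambda$ move, we get a second family of potentials. This family is indexed by the interval $(0,n)$, however many scales occur. The multiplier $K(n,\ell)$ comes from dividing the trials between the two families.

## 3. Potentials for shifting

The next lemma treats both families.

**Lemma 4** *Suppose that some trials are selected and that each selected trial $t$ has a parameter $\lambda_t>0$, with the selection of $t$ and the value $\lambda_t$ determined by $\mathcal G_t$. Let $N\ge1$, and suppose that $G_t(\lambda_t)\le N D_t(\lambda_t)$ on selected trials. Suppose also that one of the following holds.*

**(A)** *There is a nonnegative martingale $(Z_t)_{t\le\ell+1}$ such that $\lambda_t=Z_t$ on selected trials.*

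**(B)** *There are constants $\kappa,d>0$ such that $k_t(\lambda_t)=\kappa$ and $d\le G_t(\lambda_t)/\lambda_t\le8d$ on selected trials.*

*Then*
$$E\sum_{t\text{ selected}}D_t(\lambda_t)\le C\ln^2(2N)\,\mathcal V .$$

We introduce notation and prove two claims before proving the lemma. Let $\tau_1<\tau_2<\cdots$ be the selected trials, with $\tau_i=\ell+1$ once they are exhausted. These are stopping times. Put $\tau_i=0$ for $i\le0$, put $u_{\ell+1}=0$, and let $\Delta_{ij}=u_{\tau_j}-u_{\tau_i}$.

Until the end of the proof, a subscript $i$ or $j$ refers to the trial $\tau_i$ or $\tau_j$ and its parameter. For $1\le\tau_i\le\ell$, define a weight and a potential by
$$\text{(A):}\quad\omega_i=1,\quad\Phi_i=\lambda_ik_i;\qquad\qquad\text{(B):}\quad\omega_i=d/d_i,\quad\Phi_i=d\lambda_i=\omega_iG_i,$$
where $d_i=G_i/\lambda_i$. In both cases $\omega_i\in[1/8,1]$. Let $Y_i=\omega_iP_ir_i$.

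If $\tau_i\in\{0,\ell+1\}$, set $r_i,B_i,k_i,G_i,D_i,\Phi_i,Y_i$ to zero, with $P_i=I$ and $\omega_i=1$. If $\tau_i=\ell+1$, also set $\lambda_i=Z_{\ell+1}$ in case (A) and $\lambda_i=0$ in case (B).

For $1\le i<j$, let $\tilde r=r_i+P_i\Delta_{ij}$ and
$$Q_{ij}=E_j\|\tilde r-r_j\|^2+\lambda_j\|B_i-B_j\|_F^2 .$$
Lemma 3, applied at trial $\tau_j$ with $B=B_i$, gives
$$Q_{ij}=E_j\|\tilde r\|^2+\lambda_j\|B_i\|_F^2-\lambda_jk_j .\tag{5}$$
This also holds, trivially, when $\tau_j=\ell+1$. In case (B), (P1) gives $d_i=\kappa-\|B_i\|_F^2$. So on the event $\tau_i\le\ell$, equation (5) becomes
$$Q_{ij}=E_j\|\tilde r\|^2-\lambda_jd_i .\tag{6}$$
Finally, for all integers $i<j$, define
$$s_{ij}=E\big[\Phi_i-\Phi_j+2Y_i\cdot\Delta_{ij}+2\|\Delta_{ij}\|^2\big].$$

**Claim 1** *For $1\le i<j$ we have $E[Q_{ij}+\|\Delta_{ij}\|^2]\le8s_{ij}$.*

**Proof** All terms vanish on the event $\tau_i=\ell+1$. Expanding the square gives
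$$E[\omega_i\|\tilde r\|^2]\le E\big[\omega_iG_i+2Y_i\cdot\Delta_{ij}+\|\Delta_{ij}\|^2\big].$$
In case (A), optional stopping gives $E[\lambda_j\|B_i\|_F^2]=E[\lambda_i\|B_i\|_F^2]$. Take expectations in (5) and use $G_i+\lambda_i\|B_i\|_F^2=\Phi_i$.

In case (B), multiply (6) by $\omega_i$, use $\omega_i\lambda_jd_i=\Phi_j$, and take expectations.

Either way, $E[\omega_iQ_{ij}]\le s_{ij}-E\|\Delta_{ij}\|^2$. The claim follows since $\omega_i\ge1/8$. ■

**Claim 2** *For all integers $i<j$ we have $E\,D_i\le16s_{ij}$ and $E\|Y_j-Y_i\|^2\le1024\,s_{ij}$.*

**Proof** First let $i\le0$. By (P1) and (3), both $E\Phi_j$ and $E\|Y_j\|^2$ are at most $E\|u_{\tau_j}\|^2$. Since $s_{ij}=E[2\|u_{\tau_j}\|^2-\Phi_j]$, both inequalities hold.

Now let $i\ge1$, and write $T=E[Q_{ij}+\|\Delta_{ij}\|^2]$. By Claim 1 it suffices to prove the bounds $2T$ and $128T$. We will use
$$\|r_j-r_i\|^2\le2\|\tilde r-r_j\|^2+2\|\Delta_{ij}\|^2.\tag{7}$$
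On the event $\tau_i\le\ell$, the variable $\zeta_i$ is known at time $\tau_j$, and $E_jr_j=0$. Therefore
$$P_ig_i=E_i[\zeta_ir_i]=E_i[\zeta_i(r_i-r_j)].$$
Cauchy–Schwarz and (7) give $E\,D_i\le2T$.

For the second bound, write
$$Y_j-Y_i=\omega_i\big[(P_j-P_i)r_j+P_i(r_j-r_i)\big]+(\omega_j-\omega_i)P_jr_j .$$
By (P3), $E_j\|(P_j-P_i)r_j\|^2\le\frac14\lambda_j\|B_i-B_j\|_F^2$. Together with (7), this shows that the first summand has mean square at most $4T$.

The second summand vanishes unless we are in case (B) and $\tau_j\le\ell$. In that case let $R=(E_j\|\tilde r\|^2)^{1/2}$. Since $E_j\|r_j\|^2=\lambda_jd_j$, the triangle inequality gives $|R-\sqrt{\lambda_jd_j}|\le\sqrt{Q_{ij}}$. Equation (6) gives $|R-\sqrt{\lambda_jd_i}|\le\sqrt{Q_{ij}}$. Hence $\lambda_j(\sqrt{d_i}-\sqrt{d_j})^2\le4Q_{ij}$. The conditional mean square of the second summand is thus at most
$$(\omega_j-\omega_i)^2\lambda_jd_j=\omega_i^2\Big(1+\sqrt{d_i/d_j}\Big)^2\lambda_j\big(\sqrt{d_i}-\sqrt{d_j}\big)^2\le60\,Q_{ij},$$
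where we used $d_i/d_j\le8$. Altogether $E\|Y_j-Y_i\|^2\le2(4+60)T=128T$. ■

**Proof of Lemma 4** We compare the cross terms along successively coarser partitions. This device comes from Young (1936) and from the proof of the Rademacher–Menshov inequality. All sums below are over $i\in\mathbb Z$ and have finitely many nonzero terms.

Let $q=2^m$. Each residue class modulo $q$ gives a nondecreasing chain of times, and the final jump to $u_{\ell+1}=0$ costs at most $V(u)$. Hence
$$\frac1q\sum_iE\|\Delta_{i,i+q}\|^2\le2\mathcal V.\tag{8}$$
Define
$$J_m=4\mathcal V+\frac2q\sum_iE[Y_i\cdot\Delta_{i,i+q}].$$
The potentials telescope, so Claim 2 and (8) give
$$0\le\frac1q\sum_is_{i,i+q}\le J_m.\tag{9}$$
In $J_{m+1}$, split $\Delta_{i,i+2q}=\Delta_{i,i+q}+\Delta_{i+q,i+2q}$ and shift the index. We obtain
$$J_m-J_{m+1}=\frac1q\sum_iE\big[(Y_i-Y_{i-q})\cdot\Delta_{i,i+q}\big]\le\sqrt{1024J_m}\,\sqrt{2\mathcal V},$$
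by Cauchy–Schwarz, Claim 2, (8) and (9). It follows that $\sqrt{J_m}\le\sqrt{J_{m+1}}+\sqrt{2048\mathcal V}$, and so $J_0\le2J_m+4096\,m^2\mathcal V$.

Let $\mathcal D=\sum_iE\,D_i$. We have $E\|Y_i\|^2\le E\,G_i\le N\,E\,D_i$. With $2Y\cdot\Delta\le\|Y\|^2+\|\Delta\|^2$ and (8), this gives $J_m\le2^{-m}N\mathcal D+6\mathcal V$. By Claim 2 and (9),
$$\mathcal D\le16J_0\le32\cdot2^{-m}N\mathcal D+(192+2^{16}m^2)\mathcal V .$$
Take $m=\lceil\log_2(64N)\rceil$. The first term on the right is then at most $\mathcal D/2$, and the lemma follows. ■

We now divide the informative trials between the two cases of Lemma 4.

**Lemma 5** *For every integer $h\ge0$,*
$$E\sum_{t\text{ informative}}a_t^2\le C\Big(h^2+h\ln(2\ell)+\frac{n}{\vartheta}\,2^{-h/2}\Big)\mathcal V .$$

**Proof** *Types.* Fix an informative trial and drop its subscript. By (3), $v>0$. Cauchy–Schwarz and $\|x\|\le1$ give the first inequality below, and (P2) gives the last:
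$$\frac{a^2}{2v}\le g^\top(M+vI)^{-1}g=\int_v^\infty\frac{D(\lambda)}{\lambda^2}\,d\lambda\le\sum_{j\ge0}\frac{D(2^jv)}{2^jv}.$$
Since $\sum_{j\ge0}2^{-j/4}<7$, there is a least $j\ge0$ such that $\mu=2^jv$ satisfies
$$D(\mu)\ge2^{3j/4}a^2/14 .\tag{10}$$
Put $\beta_j=\vartheta\,2^{-j/4}/14$. The trial is informative, so $G(\mu)\ge D(\mu)\ge\beta_j\mu$. Let $p\ge0$ be the integer with
$$2^p\beta_j\le G(\mu)/\mu<2^{p+1}\beta_j .$$
Then $G(\mu)\le2^{p+1}D(\mu)$. We call $(j,p)$ the type of the trial. The type and $\mu=\mu_t$ are determined by $\mathcal G_t$.

*Trials with $p\ge h$.* Fix a type $(j,p)$ and let $d=2^{p-1}\beta_j$. For a trial of this type and $\lambda\in[\mu,2\mu]$, (P2) gives
$$D(\lambda)\ge D(\mu),\qquad G(\lambda)\le2^{p+3}D(\lambda),\qquad d\le G(\lambda)/\lambda\le8d .$$
By (P1), $k_t$ maps $[\mu,2\mu]$ bijectively onto an interval $I_t\subset(0,n)$ of length
$$\int_\mu^{2\mu}\frac{G(\lambda)}{\lambda^2}\,d\lambda\ge\frac{G(\mu)}{2\mu}\ge d .$$
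For each $\kappa\in(0,n)$, select the trials of this type with $\kappa\in I_t$, and let $\lambda_t$ solve $k_t(\lambda_t)=\kappa$. Case (B) of Lemma 4 gives
$$E\sum_{t\text{ of type }(j,p)}D_t(\mu_t)\,\mathbf 1[\kappa\in I_t]\le C(p+1)^2\mathcal V .$$
Integrate over $\kappa\in(0,n)$, divide by $d$, and use (10). The result is
$$E\sum_{t\text{ of type }(j,p)}a_t^2\le C\,\frac n\vartheta\,2^{-j/2}\,2^{-p}(p+1)^2\,\mathcal V .$$
The sum of these bounds over $j\ge0$ and $p\ge h$ is at most $C(n/\vartheta)2^{-h/2}\mathcal V$. This completes the proof when $h=0$.

*Trials with $p<h$.* Let $h\ge1$, and consider the martingale $W_t=E_tV(u)$. The trials with $a_t^2\le W_t/\ell$ contribute at most $\mathcal V$ in expectation.

For each remaining trial, (3) gives $\mu_t\ge v_t>W_t/\ell$. Also $D_t\le\operatorname{tr}M_t\le W_t$, so (10) gives $2^{3j/4}\le14\ell$. Thus
$$1/\ell\le\mu_t/W_t\le(14\ell)^{4/3}.$$
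Assign to the trial the integer $b$ with $\mu_t\le2^{bh}W_t<2^h\mu_t$. At most $C(1+\ln(2\ell)/h)$ values of $b$ can occur.

Fix $b$, select its trials, and put $\lambda_t=2^{bh}W_t$. By (P2) and (10),
$$D_t(\lambda_t)\ge a_t^2/14,\qquad G_t(\lambda_t)\le4^hG_t(\mu_t)\le8^hD_t(\lambda_t).$$
By case (A) of Lemma 4, these trials contribute at most $Ch^2\mathcal V$. Summing over $b$ completes the proof. ■

## 4. Computing predictions

Lemma 1 supplies an algorithm but no efficient way to run it. In this section we construct an explicit algorithm whose multiplier has order $K(n,\ell)$ whenever $n\ge\ln^2(2\ell)$. The passing of trials between layers is modeled on Auer (2002). The last step is a form of the ridge regression identity of Zhdanov and Kalnishkan (2013).

**Theorem 6** *Given $X$ and $\ell$, there is an algorithm that uses a number of arithmetic operations polynomial in $n$ and $\ell$ and satisfies, for all $S$ and $u$ of length $\ell$,*
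$$L(A,S)\le2L(u,S)+CX^2\ln(2\ell)\,\ln\big(2\min\{n,\ell\}\ln(2\ell)\big)\,V(u).$$

**Proof** Assume $X=1$ and $n\le\ell$. Let $h\ge1$ be the least integer with $2^h\ge2n\log_2(1+\ell^2)$.

*Blocks.* A block is a list $t_0<t_1<\cdots$ of at most $4^h$ trials. It has one base slot and one slot for each dyadic interval of indices, and each slot is a copy of $\Re^n$. The binary expansion of $i$ cuts $[0,i]$ into at most $2h$ dyadic intervals. Let the vector $z_i$ hold $x_{t_i}/\sqrt{6h}$ in the slots of these intervals, and $\sqrt\ell\,x_{t_i}$ in the base slot.

Let the comparison vector of the block hold $u_{t_0}/\sqrt\ell$ in the base slot and $\sqrt{6h}\,(u_{t_b}-u_{t_a})$ in slot $[a,b]$. Its inner product with $z_i$ is $u_{t_i}\cdot x_{t_i}$. Its squared norm is at most $V(u)/\ell$ plus $12h^2$ times the quadratic variation inside the block.

The block *accepts* $t_i$ if
$$\rho_i=\min_\alpha\Big(\|\alpha\|^2+\Big\|z_i-\sum_{j<i}\alpha_jz_j\Big\|^2\Big)\le1 .$$
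Let $\rho_i'$ be the same minimum with the base slot deleted. Then $\rho_i'\le\min\{\rho_i,1/3\}$. Let $\Gamma'$ and $\Gamma''$ be the Gram matrices of the interval parts and of the base parts of the $z_i$. Taking successive Schur complements gives
$$\prod_i\frac{1+\rho_i}{1+\rho_i'}=\frac{\det(I+\Gamma'+\Gamma'')}{\det(I+\Gamma')}\le\det(I+\Gamma'')\le(1+\ell^2)^n .$$
The last step holds because $\Gamma''$ has rank at most $n$ and trace at most $\ell^2$. Every factor on the left is at least $1$, and a rejected trial contributes at least $3/2$. So a block rejects at most $2^h$ trials.

*Layers.* Every trial enters layer 1. Each layer cuts the trials it receives into consecutive blocks of size $4^h$. A rejected trial stays in its block and also enters the next layer.

If $m$ trials enter a layer, at most $m/2^h+2^h$ enter the next. After $R=\lceil(\log_2\ell)/h\rceil$ layers, at most $2^{h+1}\le4^h$ trials remain. They form one last block, in which the factor $\sqrt\ell$ is replaced by $1/\sqrt3$. This block accepts all its trials, since $\|z_i\|^2\le2/3$.

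Let $U$ be the concatenation of the comparison vectors of all blocks. The blocks of one layer are disjoint in time and number at most $\ell$. Hence
$$\|U\|^2\le(R+1)(12h^2+3)V(u).\tag{11}$$

*Prediction.* In the block that accepts trial $t$, let $\alpha_{t,s}$ be the minimizing coefficients, indexed by earlier trials $s$. Let $\phi_t$ be the corresponding residual vector, and define $\psi_t=\phi_t+\sum_s\alpha_{t,s}\psi_s$. These vectors depend only on $x_1,\dots,x_t$. By induction, $U\cdot\psi_t=u_t\cdot x_t$.

Let $F_t(w)=\|w\|^2+\sum_{s<t}(y_s-w\cdot\psi_s)^2$, with minimizer $w_t$. The algorithm predicts $\hat y_t=w_t\cdot\psi_t$. With $\delta=w_{t+1}-w_t$ we have
$$y_t-\hat y_t=(y_t-w_{t+1}\cdot\psi_t)+\delta\cdot\phi_t+\sum_{s<t}\alpha_{t,s}\,\delta\cdot\psi_s .$$
Since $\|\phi_t\|^2+\sum_s\alpha_{t,s}^2\le1$, Cauchy–Schwarz gives
$$(y_t-\hat y_t)^2\le2\Big[(y_t-w_{t+1}\cdot\psi_t)^2+\|\delta\|^2+\sum_{s<t}(\delta\cdot\psi_s)^2\Big]=2\big[F_{t+1}(w_{t+1})-F_t(w_t)\big].$$
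Summing over trials gives $L(A,S)\le2L(u,S)+2\|U\|^2$. The bound follows from (11), because $h\le C\ln(2n\ln(2\ell))\le C\ln(2\ell)$. Each step of the algorithm is a least squares problem of polynomial size. ■

## 5. Applications

We now combine Lemmas 1 and 5 to obtain the main theorem.

**Theorem 7** *For every $n$, $X>0$ and $\epsilon\in(0,1]$ there is a deterministic algorithm $A$ with the following property. For every length $\ell$, every sequence $S$ with $\|x_t\|\le X$ and $y_t\in\Re$, and every schedule $u$ in $\Re^n$,*
$$L(A,S)\le(1+\epsilon)L(u,S)+\frac C{\epsilon^2}X^2K(n,\ell)\,V(u).$$
*In particular, $L(A,S)\le(1+\epsilon)L(u,S)+C\epsilon^{-2}X^2\,n\,V(u)$.*

**Proof** Take $X=1$. The function $K(n,\ell)$ is nondecreasing in $\ell$ and tends to $n$, so we put $K(n,\infty)=n$.

Suppose first that a bound $\hat\ell\le\infty$ on the length is given, and assume $n\le\hat\ell$. We choose $h$ in Lemma 5 as follows.

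- If $n\le\ln(2\hat\ell)$, take $h=0$. In this case $n\le K(n,\hat\ell)/\ln2$.
- Otherwise take $h=\lceil2\log_2(n/\ln(2\hat\ell))\rceil$. Then $n2^{-h/2}\le\ln(2\hat\ell)\le K(n,\hat\ell)/\ln 2$, and $h\le C\ln(1+n/\ln(2\hat\ell))\le C\ln(2\hat\ell)$.

In both cases Lemma 5 gives the bound $CK(n,\hat\ell)\mathcal V/\vartheta$. Since $\vartheta\ge\epsilon/2$, inequality (4) and Lemma 1 prove the theorem with $K(n,\hat\ell)$ in place of $K(n,\ell)$.

To remove $\hat\ell$, run epochs $i=0,1,\dots$ and restart the algorithm in each. The length of epoch $i$ is the largest $\hat\ell_i\le\infty$ with $K(n,\hat\ell_i)\le2^i$. This is well defined, as $1/2<K(n,1)<1$.

The restriction of $u$ to an epoch has quadratic variation at most $V(u)$. If epoch $i$ is reached, then $K(n,\ell)>2^{i-1}$. So the values $K(n,\hat\ell_i)$ of the epochs that are used sum to at most $4K(n,\ell)$. ■

The next theorem shows that the multiplier is optimal, whatever factor is allowed in front of $L(u,S)$.

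**Theorem 8** *For all $n,\ell\ge1$, all $X>0$ and every deterministic algorithm $A$, there are a sequence $S$ of length $\ell$ with $\|x_t\|\le X$ and a nonzero schedule $u$ such that*
$$L(u,S)=0\qquad\text{and}\qquad L(A,S)\ge c\,X^2K(n,\ell)\,V(u).$$

**Proof** Take $X=1$. A shorter sequence can be padded with examples $(0,0)$ while the schedule stays constant.

*Construction.* Let $k,h\ge1$ satisfy $k2^h\le n$ and $2^{kh+1}\le\ell$, and put $d=2^h$. We use $k$ bands, each with $d$ coordinate vectors $e_{b,0},\dots,e_{b,d-1}$ of its own. Band $b\in\{0,\dots,k-1\}$ has signs $\xi_{b,i}\in\{-1,1\}$ for $0\le i<d^{k-b}$.

For $m=bh+j$ with $0\le j<h$, and for $\theta\in\Re$, define
$$f_m(\theta)=d^{b/2}\sum_i\xi_{b,i}\max\Big\{0,\,1-\frac{|\theta-id^b|}{2^m}\Big\}\,e_{b,\,i\bmod d},\qquad f=\sum_{m=0}^{kh-1}f_m .$$
Within a band, the tents centered at one point add up to a logarithmic peak. This is the classical example of a function that is large at a point but small in the Sobolev space $H^{1/2}$.

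At any $\theta$, at most $2^{j+1}\le d$ consecutive indices contribute to $f_m$, and they use distinct coordinates. So $\|f_m\|^2\le2^{m+1}$, and $\|f_m'\|^2\le2^{1-m}$ almost everywhere. Let $z=|\theta-\theta'|$. Splitting the sum at $2^m=z/2$ gives
$$\|f(\theta)-f(\theta')\|\le\sum_m\min\big\{2^{(m+3)/2},\,z\,2^{(1-m)/2}\big\}\le14\sqrt z .\tag{12}$$

There is one trial for each pair $(b,i)$, in order of increasing $id^b$, with ties broken arbitrarily. This makes at most $2d^k\le\ell$ trials. The trial $(b,i)$ has instance $e_{b,\,i\bmod d}$, predictor $f(id^b)$, and outcome
$$f(id^b)\cdot e_{b,\,i\bmod d}=h\,d^{b/2}\,\xi_{b,i}.$$
Thus $L(u,S)=0$. Since $f(-d^k)=0$, inequality (12) gives $V(u)\le392\,d^k$ for every choice of signs.

Each outcome depends only on its own sign. Choose that sign opposite to the sign of the algorithm's prediction. Each band then costs the algorithm at least $h^2d^k$, so
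$$L(A,S)\ge kh^2\,V(u)/392 .$$

*Choice of $k$ and $h$.* Let $n'=\min\{n,\ell\}$, and note that $K(n,\ell)\le n'$. If $n'<4$, a single trial with a unit instance and outcome $\pm1$ suffices. Otherwise let $s=\lfloor\log_2\ell\rfloor-1\ge1$, which has order $\ln(2\ell)$.

- If $n'<2s$, take $h=1$ and $k=\lfloor n'/2\rfloor$. Then $kh^2\ge K(n,\ell)/3$.
- If $n'\ge2s$, take $h=\min\{s,\lfloor\log_2(n'/s)\rfloor\}$ and $k=\lfloor s/h\rfloor$. Since $\log_2(n'/s)\le3s$, we have $h\ge\frac13\log_2(n'/s)$. Then $kh^2\ge sh/2\ge cK(n,\ell)$.

Both choices satisfy $k2^h\le n'$ and $kh\le s$, as the construction requires. ■

With independent uniform signs, the same construction gives the lower bound in expectation for randomized algorithms.

### 5.1 Extensions to other norms and to combined algorithms

Let $\|\cdot\|$ be any norm on $\Re^n$, and suppose that the instances have dual norm at most $X$. By the theorem of John (1948), there is a Euclidean norm $|\cdot|$ with $|u|\le\|u\|\le\sqrt n\,|u|$. The instances then have Euclidean dual norm at most $\sqrt n\,X$. So Theorem 7 holds with $V$ measured in $\|\cdot\|$ and with the multiplier $nK(n,\ell)\le n^2$. This covers the pair of the $1$-norm and the $\infty$-norm, which the exponentiated gradient algorithms use. We do not claim that the multiplier is optimal there.

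For some schedules (1) is smaller than (2), since it has no factor $K(n,\ell)$. A single algorithm can satisfy both bounds, up to constant factors and an additive $X^2\gamma^2$ in (2).

**Corollary 9** *Let $A_1$ be any algorithm whose predictions lie in $[-\gamma X,\gamma X]$, such as the algorithm of (1). There is an algorithm $A$ such that, for all $S$ and all schedules $u$ in $\Re^n$,*
$$L(A,S)\le\min\Big\{3L(A_1,S),\ \ C\big[L(u,S)+X^2K(n,\ell)V(u)+X^2\gamma^2\big]\Big\}.$$

**Proof** Let $A_2$ be the algorithm of Theorem 7 with $\epsilon=1$. Let $L_{1,t}$ and $L_{2,t}$ be the losses of the two algorithms before trial $t$. Let $m_t$ be the largest squared difference between their predictions up to and including trial $t$. Follow $A_1$ if $L_{1,t}\le L_{2,t}+m_t$, and follow $A_2$ otherwise.

On trial $t$, the loss of either algorithm is at most twice the loss of the other plus $2m_t$. Apply this at the last trial that follows $A_2$. It shows that the trials following $A_2$ cost at most $2L(A_1,S)$ in total. Hence $L(A,S)\le3L(A_1,S)$.

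The same argument at the last trial that follows $A_1$ gives $L(A,S)\le3L(A_2,S)+3m_\ell$. Finally, the triangle inequality through $u_t\cdot x_t$ and $y_t$ gives
$$m_\ell\le3\big[X^2(\gamma+\sqrt{V(u)})^2+L(u,S)+L(A_2,S)\big].$$
Theorem 7 completes the proof. ■

## 6. Conclusion

For linear regression with the square loss, shifting can be paid for by quadratic variation alone, with no constraint set. The optimal price per unit of quadratic variation has order $K(n,\ell)$, and order $n$ for sequences of unbounded length.

Three questions remain open. We have no efficient algorithm with the optimal multiplier when $n$ is of order $\ln\ell$ or smaller. We have not determined the optimal multiplier for other norms, or the optimal dependence on $\epsilon$. Finally, our proofs use the square loss and allow the prediction to depend nonlinearly on the current instance, whereas the projection method applies to any algorithm with an amortized analysis. It would be interesting to know how much of that generality is compatible with quadratic variation.

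## Appendix: The Value Function and the Proof of Lemma 1

Let $F(S)=\inf_u[c_1L(u,S)+c_2V(u)]$. This quantity is finite, and it does not change when examples $(0,0)$ are appended to $S$. For a history $H$ of $t\le\hat\ell$ examples, define
$$\Psi(H)=\sup\ E\Big[\sum_{s>t}\sigma_s^2-F(S)\Big].$$
The supremum is over finitely supported distributions on sequences $S$ that extend $H$ and have a common finite length at most $\hat\ell$.

Taking $S=H$ shows that $\Psi(H)\ge-F(H)$. For the empty history, choose a nearly optimal schedule for each $S$ in the support. The hypothesis of the lemma then gives $\Psi(\emptyset)\le0$.

Fix a history $H$ shorter than $\hat\ell$, and a next instance $x$. A deterministic next outcome $y$ shows that $\Psi(H,x,y)\le\Psi(H)$. So all values of $\Psi$ are finite, and we may define
$$\rho(y)=\sqrt{\Psi(H)-\Psi(H,x,y)} .$$

Let the next outcome equal $y$ with probability $p\in(0,1)$ and $y'\ne y$ otherwise. Follow each outcome by a nearly optimal continuation, padded to a common length. This gives
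$$p(1-p)(y-y')^2+p\,\Psi(H,x,y)+(1-p)\,\Psi(H,x,y')\le\Psi(H),$$
which is equivalent to
$$(y-y')^2\le\frac{\rho(y)^2}{1-p}+\frac{\rho(y')^2}{p}.$$
Taking the infimum over $p$ yields $|y-y'|\le\rho(y)+\rho(y')$. The compact intervals $[y-\rho(y),\,y+\rho(y)]$ therefore intersect pairwise, and so they have a common point.

The algorithm predicts the least such point $\hat y$. For every outcome $y$,
$$(y-\hat y)^2\le\Psi(H)-\Psi(H,x,y).$$
Summing over trials gives $L(A,S)\le\Psi(\emptyset)-\Psi(S)\le F(S)$. ■
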